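# Average Classification Error and Mutual Information: A Proof from First Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng and Benjamini estimate mutual information from classification error by means of a universality theorem: when log-likelihoods are asymptotically normal, the average $k$-class Bayes error tends to an explicit function of the mutual information. Their proof computes limiting means, variances and covariances under a decorrelation assumption, and then applies a lemma on maxima of correlated normal variables.

We give a proof that computes only means. A change of measure turns the means into the covariances, so the variance calculation, the decorrelation assumption and the lemma on maxima are all unnecessary. The printed theorem also needs a correction. Its proof tacitly uses uniform integrability of the information density, and without this the statement is false. We prove that the condition is both necessary and sufficient.

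## 1 Introduction

A decoding experiment reports how often a stimulus $X$ can be identified from a response $Y$. This number depends on how many stimuli compete, while the mutual information $I(X;Y)$ does not, so one would like to convert the first into the second. Fano's inequality and the information of the confusion matrix [2] both give lower bounds, but with $k$ classes neither bound can exceed $\log k$.

Zheng and Benjamini [1] avoid this ceiling by drawing the $k$ stimuli at random and averaging the Bayes error over the draw. Their Theorem 1 concerns this average, $e_{ABE,k}$, for a sequence of models with $I(X;Y)\to\iota$. Under assumptions of asymptotic normality and decorrelation, it asserts that

$$
e_{ABE,k}\to\pi_k(\sqrt{2\iota}),\qquad \pi_k(c)=1-\int_{\mathbb R}\phi(z-c)\Phi(z)^{k-1}\,dz. \tag{1}
$$

Here $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\pi_k$ is the error rate of an orthogonal constellation in Gaussian noise [3]. The argument in [1] is the only earlier proof we know.

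A separate line of work shows that normal log-likelihood ratios have few free parameters. Turing found that the variance of such a ratio is twice the absolute value of its mean [4]. Le Cam's third lemma says that a change of hypothesis shifts a mean by a covariance [5, Chapter 6]. For several hypotheses, Li, Fair and Krzymień [6] express the covariance matrix through the mean vector; see also Noé et al. [7]. The result closest to our argument is that of Bennatan and Burshtein [8, Theorem 6], who show that permutation invariance leaves a single parameter. We take our main idea from this literature, and prove the small part of it that we use.

### 1.1 Our contributions

We derive (1) from two applications of one rule: if $(A,B)$ is jointly normal and $\mathbf E e^B=1$, then

$$
\operatorname{Cov}(A,B)=\mathbf E[Ae^B]-\mathbf E A .
$$

When $B$ is the log-likelihood ratio of two classes, weighting by $e^B$ just changes which class is the true one. Every covariance we need is therefore a difference of two known means. In particular, the decorrelation assumption A4 of [1] can be deleted.

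The theorem of [1] cannot be proved verbatim, because it is false as printed. An event of vanishing probability can carry a fixed amount of information without affecting the error rate. The original proof overlooks this when it exchanges a limit with an expectation. We show that this exchange, and the conclusion (1) itself, are each equivalent to a tail condition (T). Our theorem thus proves (1) for every sequence that meets the hypotheses of [1] and for which (1) is true. The scaled normal limits in those hypotheses are understood to be nonsingular, and a second counterexample shows that this convention cannot be dropped.

Section 2 fixes the setting and states the theorem, Section 3 describes the counterexamples, and Section 4 compares the two proofs. The proofs are in the Appendix.

## 2 Theory

### 2.1 Setting

Fix $k\ge2$. For each $d$, let $(X,Y)$ have joint density $p(x,y)$; we usually suppress $d$. The information density is

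$$
u(x,y)=\log\frac{p(x,y)}{p(x)p(y)},\qquad\text{so that}\qquad I(X;Y)=\mathbf E\,u(X,Y).
$$

Let $(X^{(i)},Y^{(i)})$, $1\le i\le k$, be independent copies of $(X,Y)$, and put $\ell_{ij}=\log p(Y^{(j)}\mid X^{(i)})$. (In [1] both superscripts are misprinted as $i$.) These variables are taken to be finite almost surely, as the assumptions of [1] presuppose. Write $\mu_d$ for the law of $u(X^{(1)},Y^{(1)})$ and $\nu_d$ for the law of $u(X^{(1)},Y^{(2)})$.

A classifier sees the exemplars $X^{(1)},\dots,X^{(k)}$ and a response $Y$ to one of them, chosen uniformly. It must say which one. The *average Bayes error* $e_{ABE,k}$ is its smallest possible probability of error.

Let $P_j$ be the law of $(X^{(1)},\dots,X^{(k)},Y)$ when the true class is $j$. Let $P_0$ be the law when $Y\sim p(y)$ is independent of all the exemplars. Put

$$
U_i=u(X^{(i)},Y),\qquad Z_i=U_i-U_1\qquad(1\le i\le k).
$$

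Under $P_j$, for $0\le j\le k$, the variable $U_i$ has law $\mu_d$ if $i=j$ and law $\nu_d$ otherwise. By the definition of $u$,

$$
dP_j=e^{U_j}\,dP_0\quad(j\ge1),\qquad \mu_d(dz)=e^z\,\nu_d(dz). \tag{2}
$$

### 2.2 Universality result

The plan is to show that $Z$ behaves in the limit like the log-likelihood ratios of an orthogonal constellation.

Bayes accuracy is the expected value of the largest posterior probability. By symmetry we may compute it with class 1 as the true class, which gives

$$
1-e_{ABE,k}=\mathbf E_{P_1}h(Z),\qquad h(z)=\frac{\max_i e^{z_i}}{\sum_i e^{z_i}}. \tag{3}
$$

The function $h$ is bounded and continuous, so ties will need no separate treatment.

In an orthogonal constellation of amplitude $c\ge0$, class $j$ produces $R\sim N(c\,\mathbf e_j,I_k)$, where $\mathbf e_j$ is the $j$th basis vector. The log-likelihood ratios are $c(R_i-R_1)$. Choosing the largest coordinate is therefore optimal, and it succeeds with probability $1-\pi_k(c)$. The same expression for Bayes accuracy now reads

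$$
1-\pi_k(c)=\mathbf E\,h\big((c(R_i-R_1))_{i\le k}\big),\qquad R\sim N(c\,\mathbf e_1,I_k). \tag{4}
$$

Since $1-\pi_k(c)=\int\phi(z)\Phi(z+c)^{k-1}dz$, the function $\pi_k$ is continuous and strictly decreasing.

To match (3) with (4) we use the rule from the introduction. If $(A,B)$ is jointly normal, possibly singular, and $\mathbf E e^B=1$, then

$$
\mathbf EB=-\tfrac12\operatorname{Var}B,\qquad \operatorname{Cov}(A,B)=\mathbf E[Ae^B]-\mathbf EA. \tag{5}
$$

These follow by taking the value and the derivative at $t=0$ of $\mathbf E e^{tA+B}=\exp\{t\,\mathbf EA+\mathbf EB+\frac12\operatorname{Var}(tA+B)\}$.

The hypotheses of [1] allow arbitrary scaling constants. The following form of the classical convergence-of-types argument removes them.

**Lemma 1.** *Let $T_d=m_d+S_dG_d$, where the vectors $m_d$ and matrices $S_d$ are nonrandom and $G_d$ converges in distribution to a nonsingular normal vector. If $\liminf_d\Pr[|T_d|\le M]>0$ for some $M$, then $(T_d)$ is tight and all its subsequential limit laws are normal, possibly singular.*

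Our main result keeps the first three assumptions of [1].

**Theorem 1.** *Suppose that:*

- **A1.** *$I(X;Y)\to\iota<\infty$.*
- **A2.** *For some constants $a_{ij}^{[d]},b_{ij}^{[d]}$, the array $(a_{ij}^{[d]}\ell_{ij}+b_{ij}^{[d]})_{i,j\le k}$ has a nonsingular normal limit law.*
- **A3.** *For some constants $a^{[d]},b^{[d]}$, the variable $a^{[d]}u(X^{(1)},Y^{(2)})+b^{[d]}$ has a normal limit law of positive variance.*

*Then $\liminf_d e_{ABE,k}\ge\pi_k(\sqrt{2\iota})$. Moreover,*

$$
\lim_{d\to\infty}e_{ABE,k}=\pi_k(\sqrt{2\iota})
$$

*if and only if*

$$
\lim_{t\to\infty}\ \limsup_{d\to\infty}\ \mathbf E\big[u(X,Y)\,\mathbf 1\{u(X,Y)>t\}\big]=0. \tag{T}
$$

*The same holds with A2 replaced by the weaker assumption*

- **A2′.** *Under $P_1$, every subsequential limit law of $Z$ is normal, possibly singular.*

A2′ expresses the asymptotic normality of $Z$ that [1] identifies as its key assumption. It is unaffected by the term $\log p(Y^{(j)})$, which is shared by $\ell_{1j},\dots,\ell_{kj}$ and may dominate their fluctuations. The remaining assumption of [1], which we do not use, is

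- **A4.** $\operatorname{Cov}[u(X^{(i)},Y^{(j)}),u(X^{(l)},Y^{(j)})]\to0$ whenever $i\ne l$.

Condition (T) is uniform integrability of the upper tail of $u(X,Y)$. Given A1, it holds whenever $\operatorname{Var}u(X,Y)$ is bounded, and the proof in [1] takes this variance to converge to $2\iota$. Section 5.1 checks (T) for the Gaussian and logistic models of [1].

### 2.3 High-dimensional estimator

The estimator of [1] is a plug-in estimate of $\frac12(\pi_k^{-1}(e_{ABE,k}))^2$. Under A1, A2′ and A3, Theorem 1 shows that this quantity is asymptotically at most $\iota$, and that it converges to $\iota$ exactly when (T) holds. Equation (7) below identifies any shortfall as the information carried by the extreme upper tail of $u$.

## 3 Counterexamples

Both examples are verified in Section 5.1. Neither is used in the proof of Theorem 1.

**Example 1 (A1–A4 do not imply (1)).** Let $d\ge2$ and let $X$ be uniform on $\{-1,1\}^d$. With probability $1/d$, set $Y=X$. Otherwise obtain $Y$ by flipping each coordinate of $X$ independently with probability $(1-d^{-1/2})/2$. Then A1–A4 hold with $\iota=\frac12+\log2$, but

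$$
e_{ABE,k}\to\pi_k(1)>\pi_k(\sqrt{2\iota}).
$$

For $k=2$ the limiting error is about $0.240$, whereas (1) predicts about $0.137$.

**Example 2 (A2 cannot allow singular limits).** There is a sequence satisfying A1, A3, A4 and (T), whose scaled array $(\ell_{ij})$ has a singular normal limit with all variances equal to one, and for which (1) fails. It is obtained by appending $d$ coordinates of pure noise to the output of a fixed channel.

## 4 Discussion

The proof in [1] finds the mean and variance of $u$ for both matched and mismatched pairs. It uses A4 to assemble the covariance matrix of $Z$, and then inserts the result into a five-parameter lemma on normal maxima. Along the way it passes to the limit in first, second and exponential moments, which convergence in distribution does not justify.

In the present proof the whole calculation is the table of means (6) and one subtraction. The resulting law is that of an orthogonal constellation, so no maximum of correlated variables has to be analyzed. The only unbounded expectation carried through the limit is the mutual information itself. The rest of the argument deals with the scaling constants and with (T), two points that [1] leaves untreated.

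Like [1], we assume asymptotic normality and obtain no rate of convergence.

## 5 Appendix

**Proof of Lemma 1.** Let $G$ be the limit of $G_d$. It suffices to show that $(m_d,S_d)$ is bounded. If it is not, then along a subsequence its norm $r_d$ tends to infinity and $(m_d,S_d)/r_d\to(m,S)\neq0$. Then $T_d/r_d$ converges in distribution to $m+SG$, which has no atom at $0$. Hence $\Pr[|T_d|\le M]\to0$ along this subsequence, a contradiction. $\Box$

**Proof of Theorem 1.**

*Passing to a limit.* Since $|z|e^z\le1$ for $z<0$, (2) gives $\int|z|\,d\mu_d\le I(X;Y)+2$. So $(\mu_d)$ is tight by A1, and for some $M$ and all large $d$,

$$
\nu_d[-M,M]\ge e^{-M}\mu_d[-M,M]\ge e^{-M}/2 .
$$

By A3 and Lemma 1, $(\nu_d)$ is tight and its limit laws are normal. Thus $U$ is tight under each of $P_0,\dots,P_k$. Every subsequence therefore has a further subsequence along which these laws of $U$ converge, say to $Q_0,\dots,Q_k$.

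Fix such a subsequence. Write $\mathbf E_j$ for expectation under $Q_j$, and keep the names $U_i$ and $Z_i=U_i-U_1$ on the limit space $\mathbb R^k$. Testing (2) against continuous functions of compact support gives

$$
dQ_j=e^{U_j}\,dQ_0=e^{Z_j}\,dQ_1\qquad(j\ge1).
$$

Under $Q_1$ the vector $Z$ is normal. This is A2′, which follows from A2 by Lemma 1, since the tight vector $(\ell_{i1}-\ell_{11})_i$ is an affine function of the scaled array.

*Identifying the limit.* Let $\nu$ be the normal limit of $\nu_d$, and let $c\ge0$ be its standard deviation. Apply (5) under $Q_0$ with $A=B=U_j$. It shows that $\nu$ has mean $-c^2/2$ and that $\mathbf E_jU_j=c^2/2$. For $i\ne j$, the law of $U_i$ under $Q_j$ is $\nu$. Hence

$$
\mathbf E_jU_i=c^2\big(\delta_{ij}-\tfrac12\big)\qquad(1\le i,j\le k). \tag{6}
$$

Now apply (5) under $Q_1$ with $A=Z_i$ and $B=Z_j$, where $i,j\ge2$. By (6),

$$
\mathbf E_1Z_i=-c^2,\qquad \operatorname{Cov}_{Q_1}(Z_i,Z_j)=\mathbf E_jZ_i-\mathbf E_1Z_i=c^2(\delta_{ij}+1).
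$$

These are also the means and covariances of the normal variables $c(R_i-R_1)$ in (4). So (3) and (4) give $e_{ABE,k}\to\pi_k(c)$ along the subsequence.

*Identifying $c$.* For $t>0$, the function $ze^z\mathbf 1\{z\le t\}$ is bounded and continuous $\nu$-almost everywhere. Therefore

$$
\int_{z>t}z\,d\mu_d=I(X;Y)-\int_{z\le t}ze^z\,d\nu_d\ \longrightarrow\ \iota-\int_{z\le t}ze^z\,d\nu .
$$

Since $\int ze^z\,d\nu=\mathbf E_1U_1=c^2/2$, we obtain, along the subsequence,

$$
\lim_{t\to\infty}\lim_{d}\int_{z>t}z\,d\mu_d=\iota-\frac{c^2}{2}. \tag{7}
$$

The left side is nonnegative, and it vanishes under (T). So $c\le\sqrt{2\iota}$, with equality under (T). The initial subsequence was arbitrary, so this proves both the lower bound and the sufficiency of (T).

Conversely, suppose that $e_{ABE,k}\to\pi_k(\sqrt{2\iota})$. As $\pi_k$ is strictly decreasing, $c=\sqrt{2\iota}$ for every subsequence chosen above. Then $\nu_d$ converges to $N(-\iota,2\iota)$ along the full sequence. Hence (7) holds along the full sequence with right side zero, which is (T). $\Box$

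### 5.1 Assumptions of Theorem 1

**Condition (T) in the models of [1].** Let $(X,Y)$ be jointly Gaussian with canonical correlations $\rho_m$. In canonical coordinates,

$$
u(X,Y)=I(X;Y)+\tfrac12\sum_m\rho_m(\xi_m^2-\eta_m^2),
$$

where the $\xi_m,\eta_m$ are independent standard normal variables. Thus

$$
\operatorname{Var}u(X,Y)=\sum_m\rho_m^2\le-\sum_m\log(1-\rho_m^2)=2I(X;Y),
$$

and A1 implies (T).

In the logistic model, $X\sim N(0,I_d)$ and the binary coordinates $Y_m$ are conditionally independent with log-odds $\beta X_m$. Then $u(X,Y)$ is a sum of $d$ independent terms, the $m$th of which has absolute value at most $|\beta X_m|$. Its variance is at most $d\beta^2$, which is bounded in the regime $\beta=O(d^{-1/2})$.

**Verification of Example 1.** Put $\theta=d^{-1/2}$ and write $Y=X\circ N$, where $\circ$ is the coordinatewise product. The noise $N$ is independent of $X$, the response $Y$ is uniform, and $u(x,y)$ depends only on $x\circ y$.

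The indicator of the copying event has entropy $o(1)$. Conditioning on it gives

$$
H(N)=(d-1)\big(\log2-\theta^2/2+O(\theta^4)\big)+o(1).
$$

So $I(X;Y)=d\log2-H(N)\to\log2+\frac12$, which is A1.

For fixed $j$, the vectors $X^{(i)}\circ Y^{(j)}$ with $i\ne j$ are independent and uniform given $(X^{(j)},Y^{(j)})$. Hence all the covariances in A4 are zero.

Uniformly over $x\ne y$,

$$
u(x,y)=\log(1-1/d)+\sum_m\log(1+\theta x_my_m)=\theta\sum_m x_my_m-\tfrac12+o(1).
$$

With probability tending to one, no copying occurs and no $Y^{(j)}$ equals any $X^{(i)}$. Given that no copying occurs, the arrays $(X^{(i)}_mY^{(j)}_m)_{i,j}$ are bounded and i.i.d. in $m$. Their means are $\theta\delta_{ij}$, and their covariance matrix tends to the identity. By the central limit theorem, the $k^2$ variables

$$
u(X^{(i)},Y^{(j)})=\ell_{ij}+d\log2
$$

converge jointly to independent $N(\delta_{ij}-\frac12,1)$ variables. This gives A2 and A3, and (3) and (4) give $e_{ABE,k}\to\pi_k(1)$.

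For an example with Lebesgue densities, multiply each coordinate of $X$ and $Y$ by an independent uniform variable on $(0,1)$. This changes none of the likelihoods.

**Construction of Example 2.** Let $\gamma$ be the $N(-\frac12,1)$ density. Choose a step function $g$, not almost everywhere zero, with $|g|\le\frac12$ and

$$
\int g\gamma\,dz=\int zg\gamma\,dz=\int e^zg\gamma\,dz=0 .
$$

Four steps suffice, since there are only three linear constraints. Let $F_\pm$ be the distribution functions of the densities $(1\pm g)\gamma$. Both laws have mean $-\frac12$, and the functions $f_\pm=\exp(F_\pm^{-1})$ are probability densities on $(0,1)$.

Let $S$ be a fair sign, and let $N$ have density $f_S$ given $S$. Independently of these and of each other, take $X$ uniform on $[0,1)$ and $\xi\sim N(0,I_d)$. Set

$$
Y=(S,T,\xi),\qquad T=X+N \bmod 1 .
$$

Then $u(x,Y)=F_S^{-1}(T-x \bmod 1)$. So for an exemplar independent of $Y$, the conditional distribution function of $u$, given $Y$ and the other exemplars, is $F_S$. Its conditional mean is constant, which gives A4. Also $\nu_d=N(-\frac12,1)$ and $\mu_d=N(\frac12,1)$ for every $d$. This gives A1 with $\iota=\frac12$, as well as A3 and (T).

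Up to a constant, $\ell_{ij}=u(X^{(i)},Y^{(j)})-\frac12|\xi^{(j)}|^2$. After centering and multiplying by $\sqrt{2/d}$, the array converges to $(G_j)_{i,j}$, where $G_1,\dots,G_k$ are independent standard normal variables. This limit is singular and has unit variances.

Finally, averaging the largest posterior probability over the true class and using (2) gives

$$
1-e_{ABE,k}=\frac1k\,\mathbf E_{P_0}\max_ie^{U_i}=\frac1k\int_{\mathbb R}e^z\left(1-\frac{F_+(z)^k+F_-(z)^k}{2}\right)dz .
$$

If $g$ were zero, the $U_i$ would be independent $N(\delta_{i1}-\frac12,1)$ variables under $P_1$, and this expression would equal $1-\pi_k(1)$ by (3) and (4). The sum $F_++F_-$ does not depend on $g$, while $F_+\ne F_-$ on an interval. Strict convexity of $x^k$ therefore gives $e_{ABE,k}>\pi_k(1)=\pi_k(\sqrt{2\iota})$. Since $e_{ABE,k}$ does not depend on $d$, (1) fails. $\Box$
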